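# Optimal Size Distortion of Wald Tests in Multiple Predictive Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corrections of the IVX test target three higher-order effects: deformation and displacement, of order $T^{-(1-\delta)/2}$, and variance enlargement, of order $T^{-(1-\delta)}$ (Liao, Li and Fan, 2024). We ask for which hypotheses $R\beta=r$ some estimator and standard error can eliminate these effects while keeping the precision of IVX. When the predictors follow separate autoregressions, a two-sided Wald test of $J$ restrictions can be made exact for every Gaussian innovation covariance if and only if $R$ has exactly $J$ nonzero columns. For any other $R$, the optimal worst-case size distortion is $T^{-(1-\delta)}$ up to logarithmic factors. For one-sided tests it is $T^{-(1-\delta)/2}$. When the predictors follow a vector autoregression, only the joint test of all slopes can be made exact. In that model, at every sample size, any exactly similar test of fewer restrictions has power equal to size at the random walk.

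## 1 Introduction

Tests of return predictability usually involve predictors that are close to a unit root and whose innovations are correlated with returns. The IVX method (Phillips and Magdalinos, 2009; Kostakis et al., 2015) restores normal and chi-square limits by using an instrument with root $1+c_z/T^\delta$, where $c_z<0$ and $1/2<\delta<1$. Its standard errors have order $T^{-(1+\delta)/2}$, and its null distribution converges slowly.

Liao, Li and Fan (2024), henceforth LLF, build on Hosseinkouchack and Demetrescu (2021) and trace the remaining size distortion to a deformation effect (DE), a displacement effect (DiE) and a variance enlargement effect (VEE). They split the sample to obtain a new instrument that sums to zero, recenter the estimator, and inflate its variance estimate. With ten predictors and a 5% level, their corrected joint test rejects a true null 4.4% of the time. One of their one-sided marginal tests still rejects 7.8% of the time.

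This raises the question of which distortions a better correction could remove and which are imposed by the model. We know of no lower bound that decides it. We show that the answer depends on the matrix $R$.

### 1.1 Main Results and Contributions

We allow arbitrary estimators and variance estimators, provided the standard errors have at most the IVX order. There are $K$ predictors and $J$ restrictions.

1. **The order of the VEE is unavoidable for contrasts.** Suppose $R$ has more than $J$ nonzero columns, as in the hypothesis $\beta_1+\beta_2=0$ that two rates matter only through their spread. Then the optimal worst-case distortion of a two-sided test is $T^{-(1-\delta)}$, up to logarithms. Otherwise, in the diagonal autoregression used by LLF, it is zero.
2. **The order of the DE and DiE is unavoidable for one-sided tests.** Their optimal distortion is $T^{-(1-\delta)/2}$, up to logarithms.
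3. **Cross dynamics rule out exact marginal tests.** In a vector autoregression (VAR), the rate $T^{-(1-\delta)}$ applies whenever $J<K$. Moreover, every exactly similar test, of Wald form or not, has trivial power at the random walk.

### 1.2 Brief Literature Review

Besides the papers above, Demetrescu and Rodrigues (2022) improve IVX by residual augmentation, and Demetrescu et al. (2023) use the bootstrap. These papers study particular procedures. For one predictor, Jansson and Moreira (2006) construct similar tests and Elliott et al. (2015) construct nearly optimal tests. Astill et al. (2025) and Andrews et al. (2026) study sensitivity to the initial condition, which also drives our lower bounds.

Our positive results use known ingredients: the statistic of Anderson and Rubin (1949), the augmented regression of Amihud and Hurvich (2004), and deterministic instruments, which Breitung and Demetrescu (2015) use to obtain power at rate $1/T$.

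The first identity in Proposition 1 is a form of the singularity of the information matrix at a unit root, known in dynamic panels (Kruiniger, 2013; Ahn and Thomas, 2023). Analytic continuation of power functions goes back to Linnik (1968). Hirano and Porter (2012) and Bei and Navjeevan (2026) rule out regular estimation of nondifferentiable or degenerate functionals. Our functional is linear, and we obtain rates.

Section 2 gives the lower bounds and Section 3 attains them. Section 4 treats exactly similar tests, and Section 5 concludes. All proofs are in the Appendix.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, and $e_i$ the $i$th unit vector. The transpose $\top$ never includes complex conjugation. We write $a\lesssim b$ if, for all large $T$, $a$ is at most a constant times $b$. The constant depends only on $K$, $R$, and the quantities $\Sigma$ and $\bar c$ below.

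## 2 Wald Tests and the Higher-order Terms

We observe $x_0$ and $(y_t,x_t)_{t=1}^T$ from
$$
y_t=\mu+x_{t-1}^\top\beta+u_t,\qquad x_t=m+\xi_t,\qquad \xi_t=A\xi_{t-1}+v_t,\qquad A=I+C/T. \tag{1}
$$
The dimension $K$ is fixed. The null hypothesis is $R\beta=r$, where $R$ is $J\times K$ of rank $J$.

**Assumption 1.** The vectors $(u_t,v_t^\top)^\top$ are i.i.d. $N(0,\Sigma)$ with $\Sigma$ positive definite. The parameters $\mu,m,\beta$ are unrestricted, and $\xi_0$ is a constant with $|\xi_0|\le\sqrt T/\log T$. For a fixed $\bar c>0$, the matrix $C$ ranges over one of two sets.

- *Diagonal model:* $C$ is diagonal with entries in $[-\bar c,0]$.
- *VAR model:* $\|C\|\le\bar c$, and the eigenvalues of $C$ are real and nonpositive.

**Remark 1.** In Sections 2 and 3, statistics may use the true $\Sigma$. This and Gaussianity only strengthen the lower bounds. For a statistic that is unchanged by shifting $x_t$, such as IVX, one may set $m=0$. The diagonal model then lies within the assumptions of LLF, including $x_0=o(\sqrt T)$.

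Let $\hat\theta$ be any estimator of $R\beta$, and let $\hat S$ be any positive definite $J\times J$ statistic. Neither depends on $r$. Define
$$
Q(r)=(\hat\theta-r)^\top\hat S^{-1}(\hat\theta-r),\qquad t(r)=(\hat\theta-r)/\hat S^{1/2}\quad(J=1).
$$
A new instrument, a data-dependent recentering or a variance inflation simply produces another pair $(\hat\theta,\hat S)$. The one-sided and two-sided *size distortions* are
$$
\mathcal E_1=\sup_{P,q}\big|P\{t(R\beta)\le q\}-\Phi(q)\big|,\qquad
\mathcal E_2=\sup_{P,q}\big|P\{Q(R\beta)\le q\}-\Pr(\chi^2_J\le q)\big|,
$$
where $P$ ranges over the model with $\Sigma$ fixed.

Let $P_0$ be the random walk law with $C,\beta,\mu,m,\xi_0$ all zero. The pair has *precision* $s_T\ge1$ if
$$
P_0\{T^2\|\hat S\|\le s_T^2\}\ge 1/2 .
$$
Least squares precision means $s_T=O(1)$, and *IVX precision* means $s_T=O(T^{(1-\delta)/2})$.

Write $u_t=\kappa^\top v_t+\varepsilon_t$, where $\kappa=\Sigma_{vv}^{-1}\Sigma_{vu}$ and $\varepsilon_t$ is independent of $v_t$. Take $\Sigma_{vv}=I$ for now. For $z=(C,d)$ with $C$ symmetric, let $P_z$ be the law under which
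$$
x_0=0,\qquad \Delta x_t=g_t(z)+v_t,\qquad y_t=\kappa^\top\Delta x_t+\varepsilon_t,\qquad
g_t(z)=\frac{Cx_{t-1}}T+\frac d{\sqrt T}. \tag{2}
$$
If $d=C\omega$, this is model (1) with $\xi_0=-m=\sqrt T\omega$ and $\beta=C\kappa/T$. The likelihood ratio is
$$
L_z=\frac{dP_z}{dP_0}=\exp\Big\{\sum_t g_t(z)^\top\Delta x_t-\frac12\sum_t g_t(z)^\top g_t(z)\Big\}.
$$
This formula also defines $L_z$ for complex $z$. For a complex symmetric matrix $B$, let $\partial_B$ be the derivative with respect to $C$ in direction $B$, and put
$$
\mathcal D_B=\partial_B-\frac12\sum_{i,j}B_{ij}\frac{\partial^2}{\partial d_i\partial d_j},\qquad
\varsigma_B=\frac12\Big\{\operatorname{tr}B-\frac1T\sum_t\Delta x_t^\top B\Delta x_t\Big\}.
$$

**Proposition 1.** *At $z=0$ we have $\mathcal D_BL_z=\varsigma_B$, and $E_0|\varsigma_B|^2=O(1/T)$. If $B=ww^\top$ and $\tilde B=\tilde w\tilde w^\top$ for complex vectors with $w^\top\tilde w=0$, then also $\mathcal D_B\mathcal D_{\tilde B}L_z=\varsigma_B\varsigma_{\tilde B}$ at $z=0$.*

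### 2.1 Lower Bounds for the DE, DiE and VEE

By Proposition 1, these operators nearly annihilate the expectation of every bounded statistic. They act differently on $t$ and $Q$, which also depend on the true value $RC\kappa/T$. Leaving aside truncation and remainders, at $z=0$,
$$
\mathcal D_BE_z[t]\approx-RB\kappa\;E_0\big[(T^2\hat S)^{-1/2}\big],\qquad
\mathcal D_B\mathcal D_{\tilde B}E_z[Q]\approx2(RB\kappa)^\top E_0\big[(T^2\hat S)^{-1}\big]R\tilde B\kappa .
$$
The right sides do not involve $\hat\theta$. When they are nonzero, no recentering can make the mean of $t$, or of $Q$, constant over the nuisance parameters. The following theorem makes this rigorous and quantitative. It uses the condition

> **(E)** $\Sigma_{vv}$ is diagonal and no entry of $\kappa$ is zero.

**Theorem 1.** *Under Assumption 1, every pair $(\hat\theta,\hat S)$ with precision $s_T$ satisfies*
$$
\mathcal E_k+T^{-1/2}\gtrsim(s_T\log^9T)^{-k} \tag{3}
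$$
*in each of the following cases.*

*(a) $k=1$, either model, $J=1$, and $R\kappa\neq0$ or (E) holds.*

*(b) $k=2$, the diagonal model, (E) holds, and $R$ has more than $J$ nonzero columns.*

*(c) $k=2$, the VAR model, $\kappa\ne0$, and $J<K$.*

At IVX precision the term $T^{-1/2}$ is negligible, because $\delta>1/2$. Up to logarithms, the one-sided bound is then the order of the terms $B_T$ and $C_T$ in Proposition 1 of LLF. The two-sided bound is the order of their variance enlargement $\varpi_b\varpi_b^\top$.

## 3 Tests That Attain the Bounds

### 3.1 A Sample Splitting Instrument

Let $X$ have rows $x_{t-1}^\top$. For an integer $p\ge1$, put $n=\lfloor T/(2p+2)\rfloor$ and form consecutive blocks $0,\dots,p$ of $2n$ dates each. Fix a $(p+1)\times p$ matrix $O$ whose columns are orthonormal and sum to zero. Denote its rows by $o_0^\top,\dots,o_p^\top$. Define two $T\times p$ matrices:

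- $W$ has rows $o_j^\top/\sqrt{2n}$ in block $j$, and zero rows after the last block.
- Column $j$ of $V$ equals $(-1)^t/\sqrt{2n}$ in block $j$ and zero elsewhere, for $j=1,\dots,p$.

The columns of $(W,V)$ are orthonormal and sum to zero. For $p=1$, $W$ is the contrast between two half samples.

Take $p=K$ and $\lambda=T^{-(1-\delta)/2}$, and set
$$
Z=\lambda W+\sqrt{1-\lambda^2}\,V,\qquad
\hat\theta=R(Z^\top X)^{-1}Z^\top y,\qquad
\hat S=\Sigma_{uu}R(X^\top ZZ^\top X)^{-1}R^\top. \tag{4}
$$
The component $W$ carries the signal. The component $V$ dilutes the correlation between $Z^\top X$ and $Z^\top u$.

**Theorem 2.** *In both models, and for every $R$ and $\Sigma$, the pair (4) satisfies $\|\hat S\|=O_p(T^{-1-\delta})$ uniformly over the model. Its distortions obey*
$$
\mathcal E_1\lesssim T^{-(1-\delta)/2}\quad(J=1),\qquad \mathcal E_2\lesssim T^{-(1-\delta)} .
$$
*The same holds when $\Sigma_{uu}$ is replaced by the least squares residual variance.*

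### 3.2 Hypotheses with Exact Tests

Suppose $R$ has exactly $J$ nonzero columns. The hypothesis then fixes a $J$-dimensional subvector $\beta_1$. Partition $x_t=(x_{1t}^\top,x_{2t}^\top)^\top$ and $X=(X_1,X_2)$ accordingly, and let $\Delta X_2$ have rows $\Delta x_{2t}^\top$.

Take $p=2K-J$. As a measurable function of the path of $x_2$, choose a $p\times J$ matrix $O_2$ whose columns are orthonormal and orthogonal to the $2(K-J)$ columns of $W^\top(X_2,\Delta X_2)$. Put
$$
Z=WO_2,\qquad \hat\beta_1=(Z^\top X_1)^{-1}Z^\top y,\qquad
\hat S=\operatorname{Var}(u_t\mid v_{2t})\,(X_1^\top ZZ^\top X_1)^{-1}. \tag{5}
$$

**Proposition 2.** *In the diagonal model, and in the VAR model if $J=K$, the pair (5) has $\mathcal E_2=0$ and $\|\hat S\|=O_p(T^{-2})$ uniformly. If $\Sigma$ is unknown, the $F$ test of $Z$ in the regression of $y-X_1\beta_1$ on $(Z,1,X_2,\Delta X_2)$ is exact.*

Theorems 1 and 2 and Proposition 2 give the following classification.

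**Corollary 1.** *Let $1/2<\delta<1$ and let (E) hold. Among pairs with IVX precision, the optimal size distortion is as follows, up to powers of $\log T$.*

| Test | Diagonal model | VAR model |
|---|---|---|
| One-sided, $J=1$ | $T^{-(1-\delta)/2}$ | $T^{-(1-\delta)/2}$ |
| Two-sided, more than $J$ nonzero columns in $R$ | $T^{-(1-\delta)}$ | $T^{-(1-\delta)}$ |
| Two-sided, exactly $J<K$ nonzero columns in $R$ | $0$ | $T^{-(1-\delta)}$ |
| Two-sided, $J=K$ | $0$ | $0$ |

The upper bounds hold for every $\Sigma$, so the table also gives the optimal rates for the least favorable $\Sigma$.

## 4 Exactly Similar Tests under Cross Dynamics

One might hope to recover exact marginal tests in a VAR by giving up the Wald form. The next theorem shows that such tests are powerless at the random walk. Here $T$ is fixed, $\Sigma$ is unknown, and $A$ ranges over all matrices with spectral radius below one.

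**Theorem 3.** *Let $1\le J<K$. Suppose a possibly randomized test $\phi$ has rejection probability $\alpha$ under every Gaussian law of the form (1) with $R\beta=r$, where either*

*(a) $\xi_0$ ranges over all constants, or*

*(b) $\xi_0$ has the stationary distribution, and $\phi$ is unchanged when constants are added to $x_t$ and $y_t$.*

*Then, when $A=I$, the rejection probability is $\alpha$ for every $\beta$ and $\Sigma$.*

The proof finds complex null parameters at which the covariance matrix of the whole sample equals that of a real alternative. Proposition 2 shows that both $J<K$ and the cross dynamics are needed.

**Remark 2.** A confidence set for $R\beta$ with coverage exactly $1-\alpha$, in the sense of (a) or (b), therefore contains each fixed point with probability $1-\alpha$ at the random walk. Apply the reverse Fatou lemma to a sequence of points tending to infinity, as in Gleser and Hwang (1987) and Dufour (1997). The set is then unbounded with probability at least $1-\alpha$, although least squares estimates $\beta$ at rate $T$.

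## 5 Conclusion

Whether the higher-order effects of IVX can be eliminated depends on the hypothesis. They can be removed for two-sided joint tests and, under diagonal dynamics, for two-sided subvector tests. In the remaining cases, no Wald test with IVX precision can beat the orders of the effects identified by LLF by more than a logarithmic factor in the worst case. Corrections can still improve constants, which matters in practice.

The results have limits. Our distortion counts under-rejection and covers all levels, so conservative tests are not ruled out. Theorem 1 does not cover variance estimators that depend on $r$, such as the restricted-residual version of LLF. The instrument (4) is designed only for highly persistent predictors, and we have not proved that IVX itself attains the rates. We leave open the sharp logarithmic factors, and the rate for contrasts in the diagonal model at a fixed nondiagonal $\Sigma_{vv}$.

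## Appendix A. Proofs

Write $\ell=\log T$ and $|z|=\|C\|+|d|$.

**Proof of Proposition 1.** At $z=0$, summation by parts gives
$$
\partial_BL_z=\frac1T\sum_t x_{t-1}^\top B\Delta x_t=\frac1{2T}\Big\{x_T^\top Bx_T-\sum_t\Delta x_t^\top B\Delta x_t\Big\}.
$$
Also $L_{(0,d)}=\exp(d^\top x_T/\sqrt T-d^\top d/2)$, whose Hessian at zero is $x_Tx_T^\top/T-I$. Hence $\mathcal D_BL_z=\varsigma_B$. Under $P_0$, this is an average of $T$ centered i.i.d. variables with finite variance.

For the last claim, let $z=(\zeta ww^\top,\nu w)$ and $\tilde z=(\tilde\zeta\tilde w\tilde w^\top,\tilde\nu\tilde w)$. Then $g_t(z)$ is a multiple of $w$ and $g_t(\tilde z)$ is a multiple of $\tilde w$. Thus $g_t(z)^\top g_t(\tilde z)=0$, and $L_{z+\tilde z}=L_zL_{\tilde z}$. Apply $(\partial_\zeta-\frac12\partial_\nu^2)(\partial_{\tilde\zeta}-\frac12\partial_{\tilde\nu}^2)$ at zero. ∎

**Lemma 1.** *There is $\varrho\in(0,1/2]$, independent of $T$, such that:*

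*(i) $E_0|L_z|\le2$ for complex $|z|\le\varrho$. For a bounded statistic $q$, the function $E_0[qL_z]$ is holomorphic on $|z|<\varrho$ and may be differentiated under the expectation.*

*(ii) $P_z(F)\le2P_{z'}(F)^{1-1/p}$ for every event $F$, every $p\ge2$, and real $|z|,|z'|\le\varrho/(2p)$.*

*Proof.* Put
$$
\mathcal I(z)=\sum_t|g_t(z)|^2\le2|z|^2\Big(1+T^{-2}\sum_t|x_{t-1}|^2\Big).
$$
Under $P_z$ with real $|z|\le1$, the vectors $x_t/\sqrt T$ are Gaussian with uniformly bounded means and covariances. Jensen's inequality for the average over $t$ therefore gives, for small $\varrho$,
$$
E_z\exp\{\mathcal I(z')/2\}\le2\qquad\text{for real }|z|\le1,\ |z'|\le\varrho. \tag{A1}
$$
For real $z,z'$ we have $|L_{z+iz'}|=L_z\exp\{\mathcal I(z')/2\}$, which gives the bound in (i). By Cauchy's formula, $L_z$ and each of its derivatives are locally dominated by a multiple of the average of $|L_z|$ over a torus. That average is integrable, which proves the rest of (i).

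For (ii), put $z''=z'+p(z-z')$. Then
$$
L_{z'}(L_z/L_{z'})^p=L_{z''}\exp\{p(p-1)\mathcal I(z-z')/2\}.
$$
By (A1), $E_{z'}(L_z/L_{z'})^p\le2$. Hölder's inequality completes the proof. ∎

**Lemma 2.** *Let $F$ be holomorphic on a neighborhood of the disc $|\zeta|\le4$, with $|F|\le M$ on the disc. Suppose $|F|\le M\eta$ on $[0,1]$, where $\eta\ge T^{-1/2}$. Then $|F^{(j)}(0)|\lesssim M\eta\ell^{2j}$ for $j\le4$.*

*Proof.* By Cauchy's estimates, the Taylor polynomial of degree $n=\lceil\ell\rceil$ differs from $F$ by at most $M4^{-n}\le M\eta$ on $[0,1]$. It is therefore bounded by $2M\eta$ there. Markov's inequality states that $\sup_{[0,1]}|\pi'|\le2n^2\sup_{[0,1]}|\pi|$ for polynomials $\pi$ of degree at most $n$. Apply it $j$ times. ∎

**Proof of Theorem 1.** Replace $x_t$ by $\Sigma_{vv}^{-1/2}x_t$, so that $\Sigma_{vv}=I$. This preserves $R\kappa$, scalar matrices $C$, and the eigenvalues of $C$. Under (E) it also preserves diagonal matrices and the zero patterns of $R$ and $\kappa$. Put $\eta=\mathcal E_k+T^{-1/2}$.

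*Step 1: a submodel.* Choose linearly independent positive semidefinite matrices $B_1,\dots,B_N$ as follows.

- In (a) with $R\kappa\ne0$, take the single matrix $I$.
- In the rest of (a), and in (b), take the matrices $e_ie_i^\top$.
- In (c), take a basis of the symmetric matrices.

In each case their sum is positive definite. With $h=c_0/\ell$, define
$$
\mathcal C=\Big\{-\sum_j a_jB_j:\ a\in[0,h]^N\Big\},\qquad
U=\{(C,C\omega):\ C\in\mathcal C,\ |\omega|\le h\}.
$$
For a small constant $c_0$, every $P_z$ with $z\in U$ belongs to the model, and $|z|\le\varrho/(2\ell)$. Moreover, $\zeta z\in U$ whenever $z\in U$ and $\zeta\in[0,1]$.

*Step 2: truncation.* Let $\tau(C)$ be $t(RC\kappa/T)$ if $k=1$ and $Q(RC\kappa/T)$ if $k=2$. It is a polynomial of degree at most $k$ in $a$, and $|\tau|$ is convex. Define
$$
G=\{|\tau(C)|\le2\ell\text{ for all }C\in\mathcal C\}.
$$
If $G$ fails, then $|\tau(C')|>2\ell$ at one of the $2^N$ vertices $C'$ of $\mathcal C$. Under $P_{(C',0)}$ this event has probability $\lesssim\eta$, because the normal and $\chi^2_J$ tails at $2\ell$ are $O(e^{-\ell/2})$. Apply Lemma 1(ii) with $p=\ell$ and use $\eta^{-1/\ell}\le e^{1/2}$. This gives
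$$
P_z(G^c)\lesssim\eta\qquad(z\in U). \tag{A2}
$$
On $G$, the coefficients of $\tau$ as a polynomial in $a/h$ are $\lesssim\ell$, by equivalence of norms on polynomials of fixed degree.

*Step 3: derivatives of the mean are small.* Let $\tau_0=0$ if $k=1$ and $\tau_0=J$ if $k=2$. For $C$ in the complex span of the $B_j$, put
$$
f(z)=E_0[1_G\,\tau(C)L_z]-\tau_0 .
$$
By Lemma 1(i), $f$ is holomorphic on $|z|<\varrho$, and $|f(\zeta z)|\lesssim\ell$ for $z\in U$ and $|\zeta|\le4$.

Let $\psi$ clip its argument to $[-2\ell,2\ell]$. It has total variation $4\ell$, and clipping changes the mean of the reference law by $O(T^{-1/2})$. Integration by parts gives $|E_z\psi(\tau(C))-\tau_0|\lesssim\ell\eta$ on $U$. With (A2), this yields $|f|\lesssim\ell\eta$ on $U$.

Apply Lemma 2 to $\zeta\mapsto f(\zeta z)$. The homogeneous Taylor term $f_j$ of degree $j\le4$ satisfies $|f_j|\lesssim\eta\ell^{2j+1}$ on $U$.

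When $a\in[h/2,h]^N$ we have $\|C^{-1}\|\lesssim1/h$. So $U$ contains all points with such $a$ and $|d|\le c_1h^2$, for a constant $c_1>0$. In the variables $(a/h,d/h^2)$, these points form a fixed set with nonempty interior. Equivalence of norms now bounds every derivative of $f$ of order $j$ at zero by a multiple of $\eta\ell^{2j+1}h^{-2j}\lesssim\eta\ell^{4j+1}$. Thus, for fixed $B,\tilde B$ in the complex span,
$$
|\mathcal D_Bf(0)|\lesssim\eta\ell^{9},\qquad |\mathcal D_B\mathcal D_{\tilde B}f(0)|\lesssim\eta\ell^{18}. \tag{A3}
$$

*Step 4: evaluation of the derivatives.* We may assume that $\eta$ is below a small constant, since otherwise (3) is trivial. Then $P_0(G)\ge3/4$ by (A2). The precision condition gives
$$
H_k:=E_0\big[1_G(T^2\hat S)^{-k/2}\big]\succeq\frac{I}{4s_T^k}. \tag{A4}
$$
In each case the vectors $RB_j\kappa$ span $\mathbb R^J$, so $H_k$ is finite by Step 2.

As $\tau$ does not depend on $d$, we have $\mathcal D_B(\tau L)=(\partial_B\tau)L+\tau\mathcal D_BL$. On $G$ and at zero, $|\tau|\lesssim\ell$ and $|\partial_B\tau|\lesssim\ell^2$. For $k=1$, Proposition 1 therefore gives
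$$
\mathcal D_Bf(0)=-RB\kappa\,H_1+O(\ell T^{-1/2}).
$$
In case (a), some $B_j$ has $RB_j\kappa\ne0$. Then (A3) and (A4) prove (3).

For $k=2$, take $B=ww^\top$ and $\tilde B=\tilde w\tilde w^\top$ in the span, with $w^\top\tilde w=0$. Proposition 1 gives
$$
\mathcal D_B\mathcal D_{\tilde B}f(0)=2(RB\kappa)^\top H_2R\tilde B\kappa
+E_0\big[1_G\{\varsigma_{\tilde B}\partial_B\tau+\varsigma_B\partial_{\tilde B}\tau+\varsigma_B\varsigma_{\tilde B}\tau\}\big].
$$
The last expectation is $O(\ell^2T^{-1/2})$. Hence
$$
\big|(w^\top\kappa)(\tilde w^\top\kappa)\,(Rw)^\top H_2R\tilde w\big|\lesssim\eta\ell^{18}. \tag{A5}
$$

In case (b), let $R_i$ denote the columns of $R$. Taking $w=e_i$ and $\tilde w=e_j$ gives $|R_i^\top H_2R_j|\lesssim\eta\ell^{18}$ for all $i\ne j$. Since more than $J$ columns are nonzero, some nonzero $R_i$ is a linear combination of the others. Therefore
$$
\frac{|R_i|^2}{4s_T^2}\le R_i^\top H_2R_i\lesssim\eta\ell^{18}.
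$$

In case (c), choose real unit vectors $w_1$ in the row space of $R$ and $w_2$ in $\ker R$, not both orthogonal to $\kappa$. Then $w=w_1+iw_2$ satisfies $w^\top w=0$, $w^\top\kappa\ne0$ and $Rw=Rw_1\neq0$. Apply (A5) with $\tilde w=w$, and then (A4). ∎

**Lemma 3.** *(i) For fixed $p$, the Gaussian vector $\operatorname{vec}(W^\top X/T)$ has covariance bounded below by a positive multiple of $I$, uniformly over the model and large $T$.*

*(ii) If a Gaussian $p\times K$ matrix $D$ with $p\ge K$ has such a covariance, then $P\{\sigma_{\min}(D)\le q\}\lesssim q^{p-K+1}$.*

*Proof.* (i) Let $M$ be a $p\times K$ matrix with unit Frobenius norm, and let $W_t^\top$ be row $t$ of $W$. The coefficient of $v_s$ in $\operatorname{tr}(M^\top W^\top X)/T$ is
$$
T^{-1}\sum_{t>s}(A^\top)^{t-1-s}M^\top W_t.
$$
The sum over $s$ of the squared norms converges, uniformly in $M$ and $\|C\|\le\bar c$, to
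$$
\int_0^1\Big|\int_s^1e^{C^\top(t-s)}\varphi(t)\,dt\Big|^2ds,
$$
where $\varphi=\sqrt{p+1}\,M^\top o_j$ on the $j$th of $p+1$ equal intervals. If this limit were zero, differentiating $\int_s^1e^{C^\top t}\varphi(t)\,dt=0$ would give $OM=0$, which is impossible. Continuity and compactness give a uniform positive bound.

(ii) If $\sigma_{\min}(D)\le q$, some column lies within $\sqrt Kq$ of the span of the others. Given the other columns, its projection on a $(p-K+1)$-dimensional subspace orthogonal to them has a bounded density. ∎

**Proof of Theorem 2.** Put $N=Z^\top u/\sqrt{\Sigma_{uu}}$ and $D=Z^\top X/(\lambda T)$. They are jointly Gaussian, and $N\sim N(0,I)$.

Entry $(j,i)$ of $W^\top X$ is a constant plus $\sum_sF_s^\top v_s$, where $F_T=0$ and $F_s=W_{s+1,j}e_i+A^\top F_{s+1}$. Hence $|F_s|\lesssim T^{1/2}$ and $|F_s-F_{s+1}|\lesssim T^{-1/2}$. For $V^\top X$, pairing consecutive dates and using $\|A^{j+1}-A^j\|\lesssim1/T$ shows that the corresponding coefficients are $\lesssim T^{-1/2}$. Entry by entry, and pairing dates again for the last bound,
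$$
\operatorname{Var}(V^\top X)=O(1),\qquad
\operatorname{Cov}(W^\top X,W^\top u)=O(T),\qquad
\operatorname{Cov}(W^\top X,V^\top u)=O(1).
$$
It follows that $\operatorname{Cov}(D,N)=O(\lambda+1/(\lambda T))=O(\lambda)$. The variance of $D-W^\top X/T$ tends to zero, so Lemma 3 shows that the covariance of $D$ is bounded below. It also gives $\|D^{-1}\|=O_p(1)$, and hence $\|\hat S\|=O_p((\lambda T)^{-2})$. The cross-covariance $\Psi$ between $N$ and the standardized $\operatorname{vec}D$ satisfies $\|\Psi\|\lesssim\lambda$.

At the true value, $Q=N^\top\Pi(D)N$ for an orthogonal projection $\Pi(D)$ of rank $J$. For $J=1$, $t=\pi(D)^\top N$ for a unit vector $\pi(D)$. Hold the marginal laws of $D$ and $N$ fixed and vary $\Psi$. At $\Psi=0$, the laws of $t$ and $Q$ are exactly $N(0,1)$ and $\chi_J^2$.

On $\|\Psi\|\le1/2$, the first two derivatives of the standardized joint density in $\Psi$ are bounded in $L^1$. This gives $\mathcal E_1\lesssim\lambda$. The map $N\mapsto-N$ fixes $Q$ and sends $\Psi$ to $-\Psi$. So $P(Q\le q)$ is even in $\Psi$, its linear term vanishes, and $\mathcal E_2\lesssim\lambda^2$.

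It remains to estimate $\Sigma_{uu}$. Let $\bar X$ be the demeaned $X$, and now take $W$ with $p=K+4$. Then
$$
u^\top\bar X(\bar X^\top\bar X)^{-1}\bar X^\top u\le\frac{|\bar X^\top u/T|^2}{\sigma_{\min}(W^\top X/T)^2}.
$$
The entries of $\bar X^\top u/T$ are quadratic polynomials in Gaussian variables with bounded second moments, hence bounded fourth moments. Lemma 3 bounds $E\sigma_{\min}^{-4}$, so the display has bounded expectation.

Markov's probability inequality and a chi-square tail bound for $|u|^2$ now show that the residual variance has relative error $O(\ell T^{-1/2})$ outside an event of probability $O(T^{-1/2})$. Rescaling by $1+\epsilon$ changes the normal and chi-square distribution functions by $O(\epsilon)$ uniformly. The distortions therefore increase by $O(\ell T^{-1/2})=o(\lambda^2)$. ∎

**Proof of Proposition 2.** Write $u_t=b^\top v_{2t}+\tilde u_t$ with $\tilde u_t$ independent of $v_{2t}$. Since $C$ is diagonal, the path of $x_2$ is a function of $(v_{2t})$ and is independent of $(\tilde u_t)$. If $J=K$, there is no $x_2$ and diagonality is not needed.

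Each component of $(v_{2t})$ lies in the span of $(1,X_2,\Delta X_2)$, and $Z$ is orthogonal to that span. Thus $Z^\top(y-X_1\beta_1)=Z^\top\tilde u$. Given $x_2$, this vector is $N(0,\operatorname{Var}(\tilde u_t)I_J)$, so $Q\sim\chi^2_J$. The same conditioning makes the stated $F$ test a classical fixed-design test.

Given $x_2$, Lemma 3(i) applies to $W^\top X_1/T$ with innovation covariance $\operatorname{Var}(v_{1t}\mid v_{2t})$. Multiplication by $O_2^\top$ preserves the lower bound. Lemma 3(ii) then gives $\|\hat S\|=O_p(T^{-2})$. ∎

**Proof of Theorem 3.** Fix a random walk law. After an affine change of the data, it has $x_0=0$, $\mu=0$ and $\Sigma_{vv}=I$. Write its slope as $\beta^0+s^*w_1$, where $R\beta^0=r$ and $w_1$ is a unit vector in the row space of $R$. By continuity in $\kappa$, we may assume $w_1^\top\kappa\ne0$. Keep $\kappa$ and $\operatorname{Var}(\varepsilon_t)$ fixed, and let $\Pi_R$ be the projection on the row space of $R$.

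*Step 1: a family of stationary null laws.* Let $\Theta$ be symmetric, $\Lambda$ antisymmetric with $\|\Lambda\|<1$, and $M=I/2+\Lambda$. Set
$$
A=I-M\Theta,\qquad \Sigma_{vv}=I-M\Theta M^\top,\qquad \beta=\beta^0-(I-\Pi_R)\Theta M^\top\kappa .
$$
Then $R\beta=r$. Suppose the matrices are real and $\Theta$ is small and positive definite. Since $M+M^\top=I$,
$$
\Theta^{-1}-A\Theta^{-1}A^\top=\Sigma_{vv}\succ0 .
$$
So $A$ has spectral radius below one, and the stationary covariance is $\Theta^{-1}$. Draw $\xi_0$ from the stationary law. Using $\operatorname{Cov}(\xi_t,\Delta\xi_t)=(I-A)\Theta^{-1}=M$, we obtain
$$
\operatorname{Var}(\Delta x_t)=I,\qquad \operatorname{Cov}(\Delta x_{t+j},\Delta x_t)=-A^{j-1}M\Theta M\quad(j\ge1). \tag{A6}
$$
Choose $m=-\xi_0$ and $\mu=\kappa^\top(A-I)\xi_0$. The rejection probability is still $\alpha$, by conditioning on $\xi_0$ in case (a) and by invariance in case (b). Now $x_0=0$ and
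$$
y_t=\gamma^\top x_{t-1}+\kappa^\top\Delta x_t+\varepsilon_t,\qquad \gamma=\beta^0+\Pi_R\Theta M^\top\kappa, \tag{A7}
$$
with $(\varepsilon_t)$ independent of $(x_t)$. The sample $(y_t,x_t)_{t=1}^T$ is therefore centered Gaussian. By (A6) and (A7), its covariance $\Xi(\Theta,\Lambda)$ is a polynomial. Moreover, $\Xi(0,\Lambda)=\Xi_0$ is positive definite and does not depend on $\Lambda$.

*Step 2: continuation.* By dominated convergence, the integral of $\phi$ against the $N(0,\Xi)$ density extends holomorphically to complex symmetric $\Xi$ near any positive definite matrix. Compose this extension near $\Xi_0$ with $\Xi(\Theta,\Lambda)$. For small $\varrho'$, the result is holomorphic on the connected complex domain $\|\Theta\|<\varrho'$, $\|\Lambda\|<1$. It equals $\alpha$ on a nonempty open set of real points, so it equals $\alpha$ throughout.

*Step 3: a complex null that is a real alternative.* As $J<K$, there is a unit vector $w_2\in\ker R$. For small real $s$, put
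$$
w=w_1+iw_2,\qquad \Lambda=\frac{w\bar w^\top-\bar ww^\top}4,\qquad \Theta=\frac{s\,ww^\top}{w^\top\kappa}.
$$
Here $w^\top w=0$ and $\bar w^\top w=2$. Hence $\|\Lambda\|=1/2$, $Mw=w$ and $M^\top w=0$. It follows that
$$
M\Theta M=0,\qquad \gamma=\beta^0+sw_1 .
$$
By (A6) and (A7), $\Xi(\Theta,\Lambda)$ is exactly the covariance of the random walk model with slope $\beta^0+sw_1$. By Step 2, the rejection probability under that model is $\alpha$ for all small $s$. It is real analytic in $s\in\mathbb R$, so it is also $\alpha$ at $s=s^*$. ∎
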